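\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\title{The Limits of Data Efficiency in Linear Quadratic Control\\
with Only Scalar Stage Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent off-policy algorithms learn the optimal output feedback regulator of a plant with $n$ states and $m$ inputs from $O(mn)$ samples, whereas least-squares Q-learning uses a number at least quadratic in $n$. The former use the cost weights, while the latter needs only the scalar stage costs. This paper determines how much of the saving survives when the state weight is an unknown positive definite matrix and only stage costs are read. The results concern exact recovery of the optimal gain from noise-free data with a known input weight. They hold for every controllable discrete-time plant with a nonsingular state matrix and a full-column-rank input matrix.

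The gain depends on only $\nu=mn-m(m-1)/2$ linear functionals of the weight. Nevertheless, on trajectories started from rest, exactly $n(n+1)/2$ readings are necessary and sufficient. If $r$ trajectories may start from chosen states, the minimum lies between $\Lambda_r$ and $(1+\varepsilon)\Lambda_r+C_\varepsilon\nu$, where $\Lambda_r\geq\nu$ is an explicit function of the controllability indices and $C_\varepsilon$ depends only on $\varepsilon$. For generic plants, $\Lambda_r=\frac12(n-r/m)_+^2+O(mn)$. For one input, $n\geq2$ and $r\geq2n-2$, the minimum is exactly $2n-2$. The lower bounds apply to adaptive randomized learners that know the plant. For observable plants, the same numbers of readings suffice without a model or state measurements.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec1}
The linear quadratic regulator (LQR) is the standard setting in which to ask how much data optimal control requires. Classical Q-learning fits a quadratic function by least squares (LS) and obtains one equation per time step \cite{Bradtke,Lewis}. Its data requirement is therefore at least quadratic in the plant order $n$.

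Xie, Ni, Yang and Xu \cite{Xie} reduced this requirement to $O(mn)$ for output feedback with $m$ inputs, extending the state feedback method of \cite{Lopez}. They replace the unmeasurable state by a projected substitute state $v_t$ and solve matrix Bellman equations of the form
\begin{equation}\label{bellman}
\Psi_0^\top\Theta\Psi_0=Y_0^\top QY_0+U_0^\top RU_0+V_1^\top PV_1
\end{equation}
for the Q-function matrix $\Theta$. The columns of $\Psi_0$, $Y_0$, $U_0$ and $V_1$ are $[v_t^\top,u_t^\top]^\top$, $y_t$, $u_t$ and $v_{t+1}$, respectively. The diagonal of \eqref{bellman} is the LS regression, and it involves the objective only through the stage costs. The additional equations use the cross terms $y_t^\top Qy_{t'}$ with $t\neq t'$. These are unavailable when the objective is known only through a scalar measurement, such as a reward or a power loss that depends on unmeasured variables.

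Can the linear data requirement be kept in that situation? Counting parameters suggests that it can. Many state weights have the same optimal gain, and only
\[
\nu:=mn-m(m-1)/2
\]
linear functionals of the weight matter. A learner is free to ignore the rest, and to choose its inputs for that purpose.

This paper shows that the answer depends on the number of separate trajectories. On trajectories started from rest, the relevant functionals cannot be determined without determining the entire weight. Each trajectory with a freely chosen initial state saves a limited number of readings, and the controllability indices give the limit. We also construct experiments that attain this trade-off up to a factor $1+\varepsilon$ and an additive term $O_\varepsilon(mn)$.

\subsection{Related Works}
\textbf{(i) Data Requirements with Known Weights.}
The algorithms in \cite{Lopez,Xie} rest on Willems' Fundamental Lemma \cite{Willems}. Necessary and sufficient conditions for input-state data to determine the LQR gain are given in \cite{Informativity}, and shortest identification experiments are given in \cite{Shortest}. In these works the unknown is the plant. Recent continuous-time methods shrink the substitute state but retain a regression of quadratic size \cite{Chen}.

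\textbf{(ii) Learning from Scalar Costs.}
State feedback Q-learning estimates $(n+m)(n+m+1)/2$ coefficients from stage costs \cite{Bradtke}. Quadratic regression on observed costs is also used to learn state representations of partially observed systems \cite{Tian}. The resulting data counts are sufficient for particular algorithms. The separation between model-based and model-free methods in \cite{Tu} concerns particular estimators under process noise. To our knowledge, the number of stage costs that an arbitrary algorithm needs for a given plant has not been determined.

\textbf{(iii) Equivalent Weights and Algebraic Tools.}
The non-uniqueness of the weight behind an optimal gain is classical \cite{Kalman,Kreindler}. The telescoping costs responsible for it also appear in the theory of quadratic differential forms \cite{QDF} and in reward shaping \cite{Ng}. Lemma \ref{le:equiv} is a version of this known fact. The system of complementary subsets in Lemma \ref{le:sweep} is borrowed from the construction of Cohn, Kleinberg, Szegedy and Umans for the simultaneous double product property in fast matrix multiplication \cite{CKSU}. Theorem \ref{th:exact}(b) is a tensor rank statement for symmetric Toeplitz matrices; see \cite{YeLim} for related ranks.

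\subsection{Comparisons and Contributions}
All results concern exact recovery from noise-free readings, with an unknown positive definite state weight and a known input weight, under Assumption \ref{as1}. Let $T^*(r)$ be the least number of readings that determine the gain when at most $r$ trajectories start from chosen states and all others start from rest.

\begin{itemize}
\item[(i)] We prove that $T^*(r)\geq\Lambda_r$, with $\Lambda_r$ defined in \eqref{Lambda}, and that $T^*(0)=n(n+1)/2$. With fewer than $T^*(r)$ readings, an adaptive randomized learner succeeds with probability zero for almost every weight.

These bounds hold for each individual plant, even if it is known. The parameter count obtained from the classical equivalence of weights gives only $\nu$, which equals $n$ for a single input.

\item[(ii)] We prove that $T^*(r)\leq(1+\varepsilon)\Lambda_r+C_\varepsilon\nu$. Hence $T^*(r)=\Theta(\Lambda_r)$ with absolute constants, and $T^*(r)/\Lambda_r\to1$ whenever $\Lambda_r/\nu\to\infty$.

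In particular, $\nu$ trajectories with three readings each suffice. When $m$ is small relative to $n$, this is far below the $n(n+1)/2$ readings needed by any method that recovers the whole weight or value matrix.

\item[(iii)] We implement the experiments from input-output data by means of the substitute state of \cite{Xie}. The shortest uninterrupted experiment has length $n^2/2+O(mn)$.

Thus, for $m=o(n)$, no algorithm can carry the experiment length of \cite{Xie} over to scalar stage costs with an unknown state weight.
\end{itemize}

Section \ref{sec2} formulates the problem. Section \ref{sec3} proves the lower bounds, and Section \ref{sec4} constructs matching experiments. Section \ref{sec5} gives the model-free implementation and discusses the scope of the results. Sections \ref{sec6} and \ref{sec7} contain examples and the conclusion.

\textbf{Notations.}
The symbols $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ stand for the real symmetric, positive semidefinite and positive definite matrices of order $n$. We identify $Q\in\mathbb S^n$ with the quadratic form $x^\top Qx$ and use the trace inner product. We write $a_+=\max\{a,0\}$ and $\ii=\sqrt{-1}$. The ring of real polynomials in $\sigma$ is $\mathbb R[\sigma]$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript is shown.

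%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation and Preliminaries}\label{sec2}
This section defines the experiments and identifies the part of the weight on which the gain depends.

\subsection{Problem Formulation}
Consider the plant and the cost
\begin{equation}\label{system}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad
J(x_0,u)=\sum_{t=0}^\infty\left(x_t^\top Q_xx_t+u_t^\top Ru_t\right),
\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The weight $R\in\mathbb S^m_{++}$ is known, and $Q_x\in\mathbb S^n_{++}$ is unknown. Measuring a stage cost is then equivalent to obtaining the \emph{reading}
\[
c_t=x_t^\top Q_xx_t .
\]
For nonsingular $C$, this is the problem of \cite{Xie} with an unknown positive definite output weight. For $p<n$, the cost also penalizes unmeasured variables. Subsection \ref{sec5_2} returns to costs that involve only the outputs.

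\begin{assumption}\label{as1}
The pair $(A,B)$ is controllable, $(A,C)$ is observable, $\rank B=m$, and $A$ is nonsingular.
\end{assumption}

\begin{remark}
Assumption \ref{as1} is in force throughout. Observability is needed only in Section \ref{sec5}. Sampling a finite-dimensional continuous-time plant always gives a nonsingular $A$. Some condition of this kind is necessary, since for $A=0$ the optimal gain is zero for every weight.
\end{remark}

Let $K(Q_x)$ be the unique stabilizing gain for which $u_t=K(Q_x)x_t$ is optimal from every initial state.

\begin{definition}[Runs and Designs]
A \emph{run} is a finite sequence $x_1,\dots,x_L$ with $x_{t+1}\in Ax_t+\im B$. It is \emph{from rest} if $x_1\in\im B$, so that it can follow $x_0=0$. Otherwise it is \emph{prepared}. A \emph{design} is a finite list of runs, with one reading at each state, and its \emph{size} is the number of readings. A design is \emph{informative} if any two weights in $\mathbb S^n_{++}$ with the same readings have the same optimal gain.
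\end{definition}

A prepared run can be started by resetting the plant, or by steering it while the cost is not being read.

\begin{problem}
Determine the least size $T^*(r)$ of an informative design with at most $r$ prepared runs and any number of runs from rest.
\end{problem}

\subsection{Equivalent Weights and Diagonal Sums}
Let $k_1\geq\dots\geq k_m\geq1$ be the controllability indices, whose sum is $n$. By the Brunovsk\'y form \cite{Brunovsky}, there are linear coordinates $x(i,a)$, with $1\leq i\leq m$ and $1\leq a\leq k_i$, such that
\begin{equation}\label{shift}
x'\in Ax+\im B\quad\Longleftrightarrow\quad x'(i,a+1)=x(i,a)\ \text{ for all $i$ and all $a<k_i$}.
\end{equation}
Only a change of basis is involved, because state feedback and invertible input transformations do not alter the set $Ax+\im B$. We use these coordinates from now on, and call $i$ the \emph{chain} and $a$ the \emph{depth}. The coordinate vectors of depth one span $\im B$. The runs are exactly the sequences
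\begin{equation}\label{flat}
x_t(i,a)=z^i_{t-a+1}
\end{equation}
with arbitrary scalar signals $z^1,\dots,z^m$.

Write a quadratic form in the monomials $x(i,a)x(j,b)$, where $i\leq j$, and $a\leq b$ if $i=j$. The monomials with the same \emph{block} $(i,j)$ and the same \emph{offset} $\kappa=b-a$ form a \emph{diagonal}. The offsets are $1-k_i,\dots,k_j-1$ for $i<j$, and $0,\dots,k_i-1$ for $i=j$. The \emph{length} of a diagonal is its number of monomials,
\begin{equation}\label{length}
d_{ij}(\kappa)=\min\{k_i,\ k_j,\ k_i+\kappa,\ k_j-\kappa\}.
\end{equation}
There are $\sum_ik_i+\sum_{i<j}(k_i+k_j-1)=\nu$ diagonals. Number them so that their lengths satisfy $d_1\geq\dots\geq d_\nu$. Then $d_1=k_1$ and $\sum_\delta d_\delta=n(n+1)/2$. Define
\begin{equation}\label{Lambda}
\Lambda_r:=\min\{r,\nu\}+\sum_{\delta>r}d_\delta
=\frac{n(n+1)}2-\sum_{\delta\leq\min\{r,\nu\}}(d_\delta-1).
\end{equation}
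Note that $\Lambda_r\geq\nu$. For $m=1$ and $r\leq n$, we have $\Lambda_r=r+(n-r)(n-r+1)/2$.

For a form $q$, list its coefficients on diagonal $\delta$ by increasing depth, and regard them as the coefficients of $1,\sigma,\dots,\sigma^{d_\delta-1}$ in a polynomial $q_\delta(\sigma)$. This identifies $q$ with a vector in $\mathbb R[\sigma]^\nu$. We call $q_\delta(1)$ a \emph{diagonal sum}.

If $\deg f_\delta\leq d_\delta-2$ for all $\delta$, then $\sigma f$ is again a form, obtained from $f$ by increasing every depth by one. By \eqref{shift},
\begin{equation}\label{sigma}
(\sigma f)(x')=f(x)\qquad\text{whenever }x'\in Ax+\im B.
\end{equation}
The forms $\sigma f$ are precisely those that contain no coordinate of depth one. Equivalently, they are the matrices $S\in\mathbb S^n$ with $SB=0$.

For a given design, let $\mathcal N$ be the space of forms that vanish at all its states.

\begin{lemma}[Equivalent Weights]\label{le:equiv}
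Let $Q_1,Q_2\in\mathbb S^n_+$, with $(A,Q_1^{1/2})$ and $(A,Q_2^{1/2})$ observable. Then $K(Q_1)=K(Q_2)$ if and only if $Q_1$ and $Q_2$ have the same diagonal sums. Consequently, a design is informative if and only if all diagonal sums vanish on $\mathcal N$.
\end{lemma}

\begin{proof}
The diagonal sums agree exactly when $Q_1-Q_2=(\sigma-1)f$ for some $f$ as above. By \eqref{sigma}, this is equivalent to
\begin{equation}\label{telescope}
Q_1-Q_2=S-A^\top SA\quad\text{for some }S\in\mathbb S^n\text{ with }SB=0.
\end{equation}
If \eqref{telescope} holds, the two stage costs differ by $x_t^\top Sx_t-x_{t+1}^\top Sx_{t+1}$. Under any stabilizing gain the total costs therefore differ by $x_0^\top Sx_0$, and the optimal gains agree.

Conversely, let $K$ be the common optimal gain and put $A_K=A+BK$. The two Riccati solutions satisfy
\[
RK+B^\top P_iA_K=0,\qquad P_i=Q_i+K^\top RK+A_K^\top P_iA_K,\qquad i=1,2.
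\]
The first equation gives $(I+BR^{-1}B^\top P_1)A_K=A$, so $A_K$ is nonsingular. With $S=P_1-P_2$, it also gives $B^\top SA_K=0$, and hence $SB=0$. Subtracting the second equations now yields \eqref{telescope}.

Weights with equal readings differ by an element of $\mathcal N$, so the stated condition implies informativity. If some $q\in\mathcal N$ has a nonzero diagonal sum, then for small $\tau\neq0$ the weights $I$ and $I+\tau q$ have equal readings and different gains.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds on the Number of Readings}\label{sec3}
This section bounds $T^*(r)$ from below, shows that adaptation does not help, and computes two exact values.

\subsection{Fixed Designs}
By Lemma \ref{le:equiv}, every form that an informative design fails to detect is the increment of a conserved quantity. If that quantity is zero at the start of every run, it is itself undetected, and so it is again an increment. Only prepared runs can stop this recursion. The next proof counts how often they can do so.

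\begin{theorem}\label{th:lower}
For every $r\geq0$, it holds that $T^*(r)\geq\Lambda_r$. Moreover, an informative design with no prepared run determines $Q_x$ completely.
\end{theorem}

\begin{proof}
Fix an informative design with at most $r$ prepared runs. By Lemma \ref{le:equiv}, $\mathcal N=(\sigma-1)\mathcal F$, where $\dim\mathcal F=\dim\mathcal N$ and every $f\in\mathcal F$ satisfies $\deg f_\delta\leq d_\delta-2$.

Let $f\in\mathcal F$ and let $x_1,\dots,x_L$ be one of the runs. Since $(\sigma-1)f\in\mathcal N$, we have $(\sigma f)(x_t)=f(x_t)$ for $t\leq L$. By \eqref{sigma}, $f(x_t)=(\sigma f)(x_{t+1})$ for $t<L$. Thus both $f$ and $\sigma f$ take the constant value $(\sigma f)(x_1)$ on the run. This value is zero for a run from rest.

Requiring it to be zero on the prepared runs as well defines a subspace $\mathcal F_0\subseteq\mathcal F$ of codimension at most $r$. Both $\mathcal F_0$ and $\sigma\mathcal F_0$ lie in $\mathcal N$. Hence $\sigma\mathcal F_0\subseteq\mathcal N\cap\sigma\mathcal N$ in $\mathbb R[\sigma]^\nu$, and
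\begin{equation}\label{growth}
\dim(\mathcal N+\sigma\mathcal N)\leq2\dim\mathcal N-\dim\mathcal F_0\leq\dim\mathcal N+r.
\end{equation}

For a finite-dimensional subspace $\mathcal W\subset\mathbb R[\sigma]^\nu$, define
\[
\mathcal L_\delta(\mathcal W):=\{q_\delta:\ q\in\mathcal W,\ q_1=\dots=q_{\delta-1}=0\}.
\]
Repeated use of the rank-nullity theorem gives $\dim\mathcal W=\sum_\delta\dim\mathcal L_\delta(\mathcal W)$. Furthermore,
\[
\mathcal L_\delta(\mathcal N+\sigma\mathcal N)\supseteq\mathcal L_\delta(\mathcal N)+\sigma\mathcal L_\delta(\mathcal N).
\]
If $\mathcal L_\delta(\mathcal N)\neq\{0\}$, the right side is strictly larger than $\mathcal L_\delta(\mathcal N)$, as one sees by multiplying an element of maximal degree by $\sigma$. By \eqref{growth}, at most $r$ of the spaces $\mathcal L_\delta(\mathcal N)$ are therefore nonzero.

The elements of $\mathcal L_\delta(\mathcal N)$ have degree less than $d_\delta$ and vanish at $\sigma=1$, so this space has dimension at most $d_\delta-1$. It follows that
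\[
\dim\mathcal N\leq\sum_{\delta\leq\min\{r,\nu\}}(d_\delta-1).
\]
Each reading imposes one linear condition, so the size of the design is at least $n(n+1)/2-\dim\mathcal N\geq\Lambda_r$. For $r=0$ we obtain $\mathcal N=\{0\}$.
\end{proof}

\subsection{Adaptive and Randomized Learners}
A \emph{learner with budget $(T,r)$} knows $A,B,C,R$ and builds a design one state at a time. Each choice is a measurable function of a random seed and the earlier readings. The learner is stopped before it exceeds $T$ readings or $r$ prepared runs. Its output is any measurable function of the seed and the data, and may be the limit of an infinite iteration.

\begin{theorem}\label{th:adaptive}
Consider a learner with budget $(T,r)$, where $T<T^*(r)$. For Lebesgue-almost every $Q_x\in\mathbb S^n_{++}$, the probability that it outputs $K(Q_x)$ is zero.
\end{theorem}

\begin{proof}
We use a standard Gaussian argument from information-based complexity \cite{IBC}. Fix the seed and draw $Q_x$ from the standard Gaussian measure on $\mathbb S^n$. Let the learner stop if its readings fit no positive definite weight.

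Given the first $t$ readings, $Q_x$ has a nondegenerate Gaussian law on the affine space of matrices consistent with them. This follows by induction: the next state is a function of those readings, so the next step conditions a Gaussian law on a fixed linear functional.

The final affine space has direction $\mathcal N$. Since $T<T^*(r)$, the completed design is not informative, and some diagonal sum is nonconstant on this space. By Lemma \ref{le:equiv}, all positive definite weights for which the output is optimal have the same value of that sum. They form a set of conditional probability zero.

The learner thus succeeds only on a Lebesgue-null set of weights for each seed. Fubini's theorem completes the proof.
\end{proof}

\subsection{Two Exact Values}
\begin{theorem}\label{th:exact}
The following assertions hold.
\begin{itemize}
\item[\textup{(a)}] $T^*(0)=n(n+1)/2$. A single run from rest of this length is informative for almost every input sequence.
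\item[\textup{(b)}] If $m=1$ and $n\geq2$, then $T^*(r)\geq2n-2$ for every $r$, with equality for $r\geq2n-2$.
\end{itemize}
\end{theorem}

\begin{proof}
For assertion (a), the lower bound is Theorem \ref{th:lower}. Put $\bar n=n(n+1)/2$, and form the $\bar n\times\bar n$ matrix whose row $t$ lists the quadratic monomials at the state $x_t$ of a run from rest. Its determinant is a polynomial in the inputs. It suffices to find one run for which it is nonzero.

In \eqref{flat}, take $z^i_t=0$ for $t\leq0$ and $z^i_t=\rho^{\,3^{i-mt}}$ for $t\geq1$, where $0<\rho<1$. Give $x(i,a)$ the label $3^{i+m(a-1)}$, and give a monomial the sum of the labels of its two factors. The coordinate labels are distinct powers of three, so the monomial labels are distinct. Order the columns by their labels $w_1<\dots<w_{\bar n}$. Entry $(t,s)$ is then $\rho^{\,3^{-mt}w_s}$ if both depths in monomial $s$ are at most $t$, and is zero otherwise.

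If monomial $s$ contains $x(i,a)$, the $a-1$ squares $x(i,a')^2$ with $a'<a$ have smaller labels. Hence $s\geq a$, and all entries $(s,s)$ are nonzero. By the strict rearrangement inequality, the identity is the unique permutation $\pi$ minimizing $\sum_t3^{-mt}w_{\pi(t)}$. Its term dominates the determinant as $\rho\to0$, which proves (a).

For assertion (b), take orthogonal complements in Lemma \ref{le:equiv}. When $m=1$, a design is informative exactly when the span of its matrices $xx^\top$ contains every symmetric Toeplitz matrix. Consider
\[
\Sigma(\theta):=\big[\cos((a-b)\theta)\big]_{a,b=1}^n .
\]
This matrix is a sum of two matrices $xx^\top$, and a single one suffices for $\theta\in\{0,\pi\}$. Since $\cos(\kappa\theta)$ is a polynomial of degree $\kappa$ in $\cos\theta$, any $n$ distinct angles in $[0,\pi]$ give a basis of the symmetric Toeplitz matrices. Choosing $0$, $\pi$ and $n-2$ further angles gives an informative design of $2n-2$ runs of length one.

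Conversely, from an informative design select a minimal family of states $X=[x_1,\dots,x_T]$ with the spanning property. Their outer products are linearly independent. Thus every symmetric Toeplitz matrix $\Sigma$ has a unique representation
\[
\Sigma=X\operatorname{diag}(\lambda_1(\Sigma),\dots,\lambda_T(\Sigma))X^\top .
\]
Taking $\Sigma=I$ shows that $\rank X=n$. By minimality, none of the linear functionals $\lambda_t$ is zero. Each $\lambda_t(\Sigma(\theta))$ is therefore a nonzero trigonometric polynomial, and for some $\theta$ none of them vanishes. Sylvester's rank inequality gives $2\geq\rank\Sigma(\theta)\geq2n-T$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Data-Efficient Designs}\label{sec4}
This section constructs designs that nearly attain $\Lambda_r$. Formula \eqref{Lambda} suggests spending one prepared run on each of the $r$ longest diagonals, and one reading on each coefficient of the others. Sinusoids accomplish the first task. The second is harder, because it must use almost no prepared runs and must avoid paying for the unknown coefficients on the long diagonals.

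Throughout this section, readings \emph{determine} a quantity if it is a fixed linear combination of them for all $Q_x\in\mathbb S^n$.

\subsection{Sinusoid-Based Designs}
\begin{lemma}\label{le:sin}
If a design determines all but $\mu$ diagonal sums, it can be made informative by adding $\mu$ runs of length three. In particular, $T^*(\nu)\leq3\nu$.
\end{lemma}

\begin{proof}
In \eqref{flat}, take $z^i_t=\re(\gamma_ie^{\ii\theta t})$ with $\gamma\in\mathbb C^m$ and $0<\theta<\pi$. Let $s_{ij,\kappa}$ denote the diagonal sums of $Q_x$. The readings have the form $c_t=\alpha+\re(\beta e^{2\ii\theta t})$, where
\[
\alpha=\frac12\sum_{i\leq j}\sum_\kappa s_{ij,\kappa}\re\big(\gamma_i\bar\gamma_je^{\ii\kappa\theta}\big).
\]
Three readings determine $\alpha$, since $c_1-2\cos(2\theta)c_2+c_3=(2-2\cos(2\theta))\alpha$.

Suppose that $\alpha=0$ for all $\gamma$ and $\theta$. Vectors $\gamma$ with one nonzero entry show that all $s_{ii,\kappa}$ vanish. Vectors with two nonzero entries, of arbitrary relative phase, then give $\sum_\kappa s_{ij,\kappa}e^{\ii\kappa\theta}\equiv0$ for $i<j$. Thus all the sums vanish, and the functionals $\alpha$ span the dual of $\mathbb R^\nu$. We can therefore choose $\mu$ of them whose restrictions to the $\mu$ undetermined sums form a basis.
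\end{proof}

\subsection{Pulse-Based Designs}
A \emph{pulse} in chain $i$ at time $\tau$ adds one to $z^i_\tau$. It has depth $t-\tau+1$ for $\tau\leq t<\tau+k_i$, and is absent from the state at other times. Two pulses in chains $i$ and $j$ at times $\tau$ and $\tau'$ traverse the diagonal of offset $\tau-\tau'$, one monomial per step.

To traverse many diagonals in one run without idle steps, several pairs of pulses must be in the state together. Their unwanted products then enter the readings. We arrange for each unwanted product to be shared by many runs, so that a small fraction of additional runs cancels all of them.

Fix $0<\eta\leq1/2$. Choose positive integers $l$ and $M$ with
\begin{equation}\label{param}
D:=\binom{2l-1}{l-1}\geq\frac2\eta,\qquad (1+1/M)^{2l}\leq1+\eta,
\end{equation}
and put $h:=M^{2l}$. These numbers depend only on $\eta$. In this subsection we fix a block $(i,j)$ and write $k=\max\{k_i,k_j\}$ and $k'=\min\{k_i,k_j\}$.

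\begin{lemma}\label{le:sweep}
Let $\mathcal J$ be a set of $\mu$ consecutive offsets of the block. There is a design, using only chains $i$ and $j$, that determines every coefficient on these diagonals. It has at most $\eta\mu+2h$ runs, and its size is at most
\[
(1+\eta)\sum_{\kappa\in\mathcal J}d_{ij}(\kappa)+14h^2k .
\]
\end{lemma}

\begin{proof}
Divide $\mathcal J$ into groups of $h$ consecutive offsets, and divide the groups into batches of $D$. The last group and the last batch may be incomplete. We describe one batch, in which group $g$ has first offset $\kappa_g$.

\emph{Construction.}
Choose distinct $l$-element sets $E_g\subset\{1,\dots,2l\}$ that contain $1$. This is possible by \eqref{param}. Among the sets $E_g$ and their complements $E_g^c$, two have union $\{1,\dots,2l\}$ only if they are $E_g$ and $E_g^c$ for the same $g$.

There is one run for each word $w\in\{0,1,\dots,M\}^{2l}$. Put $o_E(w):=\sum_{e\in E}(w_e-1)M^{e-1}$. For every group $g$ of the batch, run $w$ contains
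\begin{itemize}
\item a pulse in chain $i$ at time $\tau_g+o_{E_g}(w)$, provided that $w_e\neq0$ for all $e\in E_g$;
\item a pulse in chain $j$ at time $\tau_g-\kappa_g-o_{E_g^c}(w)$, provided that $w_e\neq0$ for all $e\in E_g^c$.
\end{itemize}
Coinciding pulses are added, and the integers $\tau_g$ are chosen as follows. Pulses at times $\tau_g$ and $\tau_g-\kappa_g$ are in the state together for $d_{ij}(\kappa_g)$ consecutive steps. The actual pulses are displaced from these times by less than $h$. Hence there is an interval $I_g$ of $d_{ij}(\kappa_g)+2h$ integers, independent of $w$, outside which the two pulses of group $g$ are never in the state together. Changing $\tau_g$ translates $I_g$. Choose the $\tau_g$ so that these intervals are disjoint and adjacent, and let each run consist of the states at times $t\in\bigcup_gI_g$.

\emph{Decoding.}
At time $t$, the state of run $w$ is $\sum_g(\alpha_{g,t}(w)+\beta_{g,t}(w))$, where $\alpha_{g,t}$ and $\beta_{g,t}$ are the contributions of the two pulses of group $g$. Each is a coordinate vector or zero. The first depends only on the letters in $E_g$, and the second only on those in $E_g^c$.

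For $w\in\{1,\dots,M\}^{2l}$ and a function $\phi$ of words, define
\[
\nabla\phi(w):=\sum_{Z\subseteq\{1,\dots,2l\}}(-1)^{|Z|}\phi(w^Z),
\]
where $w^Z$ is obtained by replacing the letters in $Z$ by zero. If $\phi$ is independent of some letter, the terms cancel in pairs. If $\phi$ vanishes on all words containing a zero, then $\nabla\phi(w)=\phi(w)$.

Expand the reading $c_t(w)$ into products of two pulse contributions. By the choice of the sets $E_g$, every product except those between $\alpha_{g,t}$ and $\beta_{g,t}$ for a common $g$ is independent of some letter. The exceptional products vanish on words containing a zero. Since the intervals are disjoint,
\[
\nabla c_t(w)=2\,\alpha_{g,t}(w)^\top Q_x\,\beta_{g,t}(w)\qquad\text{for }t\in I_g.
\]
As $t$ ranges over $I_g$, this yields every coefficient on the diagonal of offset $\kappa_g+\sum_{e=1}^{2l}(w_e-1)M^{e-1}$, whenever that diagonal exists. As $w$ ranges over $\{1,\dots,M\}^{2l}$, these offsets are $\kappa_g,\dots,\kappa_g+h-1$. The whole group is therefore determined.

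\emph{Counting.}
A batch has $(M+1)^{2l}\leq(1+\eta)h\leq2h$ runs, and there are $\lceil\mu/(hD)\rceil$ batches. The number of runs is at most $2\mu/D+2h\leq\eta\mu+2h$.

The size is at most $(1+\eta)h\sum_g(d_{ij}(\kappa_g)+2h)$, where the sum now covers all groups. By \eqref{length}, adjacent lengths differ by at most one. For a complete group, $h\,d_{ij}(\kappa_g)$ thus exceeds the total length of its diagonals by at most $h^2$. For the incomplete group, $h\,d_{ij}(\kappa_g)\leq hk$. There are at most $\mu\leq2k$ groups, so the size is at most
\[
(1+\eta)\Big(\sum_{\kappa\in\mathcal J}d_{ij}(\kappa)+hk+6h^2k\Big),
\]
which implies the stated bound.
\end{proof}

The runs of Lemma \ref{le:sweep} may be prepared. The next lemma compensates for each prepared run by determining an additional diagonal sum. Let $\nu_{ij}$ be the number of diagonals in the block, so that $k\leq\nu_{ij}<2k$. Let $\Gamma_{ij}(\mu)$ be the total length of its $\mu$ shortest diagonals.

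\begin{lemma}\label{le:block}
For every $0\leq\mu\leq\nu_{ij}$, there are $\mu'\geq\mu$ and a design that determines $\mu'$ diagonal sums of the block with at most $\mu'-\mu$ prepared runs. Its size is at most
\[
(1+5\sqrt\eta)(1+8\eta)\,\Gamma_{ij}(\mu)+32h^2k .
\]
\end{lemma}

\begin{proof}
The case $\mu=0$ is trivial. Otherwise put $\mu'=\min\{\nu_{ij},\ \mu+\lfloor2\eta\mu\rfloor\}$, so that $\mu'\leq2\mu$.

The $s$-th shortest length is $\ell_s=s$ if $i=j$, and $\ell_s=\min\{\lceil s/2\rceil,k'\}$ if $i<j$. Both formulas define nondecreasing subadditive sequences on all positive integers. Hence $\ell_{\mu'}\leq2\ell_\mu$ and $2\Gamma_{ij}(\mu)=\sum_{s=1}^\mu(\ell_s+\ell_{\mu+1-s})\geq\mu\ell_\mu$. This gives
\[
\Gamma_{ij}(\mu')\leq\Gamma_{ij}(\mu)+4\eta\mu\ell_\mu\leq(1+8\eta)\Gamma_{ij}(\mu).
\]
It therefore suffices to achieve the size $(1+5\sqrt\eta)\Gamma_{ij}(\mu')+32h^2k$.

Since \eqref{length} is concave in $\kappa$, the $\mu'$ shortest diagonals can be chosen to form at most two intervals of offsets. Lemma \ref{le:sweep} determines them with at most $\eta\mu'+4h$ runs, of total size at most $(1+\eta)\Gamma_{ij}(\mu')+28h^2k$. Any of these runs can be converted into a run from rest with fewer than $k$ additional readings, by first loading its initial state into the two chains. There are three cases.

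\emph{Case 1: $\mu'<\nu_{ij}$.}
The number of runs is at most $\lfloor2\eta\mu\rfloor+4h=\mu'-\mu+4h$. Convert at most $4h$ of them, which adds at most $4hk$ readings.

\emph{Case 2: $\mu'=\nu_{ij}$ and $k'\geq\sqrt\eta\,k$.}
Convert all runs. Since $\Gamma_{ij}(\nu_{ij})\geq kk'/2$, the number of added readings is at most
\[
(2\eta k+4h)k\leq2\sqrt\eta\,kk'+4hk\leq4\sqrt\eta\,\Gamma_{ij}(\mu')+4hk .
\]

\emph{Case 3: $\mu'=\nu_{ij}$ and $k'<\sqrt\eta\,k$.}
Here $i\neq j$ and $\Gamma_{ij}(\mu')=kk'$, and we use a different design. Two runs from rest, each with a single pulse, determine the coefficients of all squares in the two chains. They take at most $2k$ readings.

Next, use one run for each residue class modulo $k'$. Its long chain has one pulse, at time $1$. Its short chain has a pulse at each time in the class, beginning with the last such time not exceeding $1$. The run starts from rest at that time and ends at time $k$. For $1\leq t\leq k$, its state is the sum of the long-chain coordinate vector of depth $t$ and one short-chain coordinate vector. Every pair of depths occurs in one of these runs. Subtracting the known squares determines the whole block. The size is at most $k'(k+k')+2k\leq(1+\sqrt\eta)\Gamma_{ij}(\mu')+2k$.
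\end{proof}

\subsection{How Tight Is the Lower Bound?}
\begin{theorem}\label{th:main}
For every $0<\varepsilon\leq1$, there is a constant $C_\varepsilon$ such that, for every plant satisfying Assumption \ref{as1} and every $r\geq0$,
\[
\Lambda_r\ \leq\ T^*(r)\ \leq\ (1+\varepsilon)\Lambda_r+C_\varepsilon\nu .
\]
In particular, $T^*(r)=\Theta(\Lambda_r)$. Moreover, $T^*(r)/\Lambda_r\to1$ along any sequence of plants and values of $r$ for which $\Lambda_r/\nu\to\infty$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{th:lower}. For the upper bound we may assume $r\leq\nu$. Take $\eta=(\varepsilon/20)^2$, so that $(1+5\sqrt\eta)(1+8\eta)\leq1+\varepsilon$.

Let $\mu_{ij}$ be the number of diagonals $\delta>r$ that belong to block $(i,j)$. They are the shortest ones in that block. Therefore
\[
\sum_{i\leq j}\mu_{ij}=\nu-r,\qquad\sum_{i\leq j}\Gamma_{ij}(\mu_{ij})=\sum_{\delta>r}d_\delta\leq\Lambda_r .
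\]
Apply Lemma \ref{le:block} to each block, and then apply Lemma \ref{le:sin} to the remaining $\nu-\sum\mu'_{ij}$ sums. The resulting design is informative. Its number of prepared runs is at most
\[
\sum_{i\leq j}(\mu'_{ij}-\mu_{ij})+\nu-\sum_{i\leq j}\mu'_{ij}=r.
\]
Since $\sum_{i\leq j}\max\{k_i,k_j\}\leq\nu$, its size is at most $(1+\varepsilon)\Lambda_r+(32h^2+3)\nu$. The last two claims follow from $\Lambda_r\geq\nu$ and from letting $\varepsilon$ tend to zero.
\end{proof}

\begin{remark}
The additive term cannot be removed. For $m=1$, $n\geq2$ and $r\geq2n-2$, we have $\Lambda_r=\nu=n$, whereas $T^*(r)=2n-2$.
\end{remark}

The controllability indices of a generic pair $(A,B)$ differ by at most one. The trade-off then takes a simple form.

\begin{corollary}\label{co:generic}
If $k_1-k_m\leq1$, then $\Lambda_r=\frac12(n-r/m)_+^2+O(mn)$, and
\[
T^*(r)=\Theta\big((n-r/m)_+^2+mn\big).
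\]
\end{corollary}

\begin{proof}
Let $k=\lfloor n/m\rfloor$. Each length $1,\dots,k-1$ occurs once in every block with $i=j$ and twice in every other block, hence $m^2$ times in total. All remaining lengths are $k$ or $k+1$, and $\nu\leq m^2(k+1)$. The $s$-th shortest diagonal thus has length within $2$ of $s/m^2$. Summing over $s\leq(\nu-r)_+$ gives
\[
\Lambda_r=\frac{(\nu-r)_+^2}{2m^2}+O(mn).
\]
The numbers $(\nu-r)_+/m$ and $(n-r/m)_+$ lie in $[0,n]$ and differ by less than $m/2$, which proves the first formula. The second follows from Theorem \ref{th:main} and $\Lambda_r\geq\nu\geq mn/2$.
\end{proof}

For a single input, $O(n)$ readings therefore suffice if and only if $r\geq n-O(\sqrt n)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model-Free Implementation and Further Discussions}\label{sec5}
This section removes the need for a model and state measurements, and then delimits the results.

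\subsection{Model-Free Implementation}
We use the following facts from \cite[Section 3]{Xie}, for known $n$. Apply an input whose Hankel matrix of depth $2n+1$ has full row rank, which takes $O(mn)$ steps. The data provide a linear projection $v_t$ of the last $n$ inputs and outputs such that
\[
v_{t+1}=A_vv_t+B_vu_t,\qquad x_t=Fv_t,\qquad FA_v=AF,\qquad FB_v=B.
\]
Both $F$ and $\Psi_0=[V_0^\top,U_0^\top]^\top$ have full row rank, where the columns of $V_0$ are the vectors $v_t$. In Algorithm \ref{al1}, a dagger denotes the pseudo-inverse.

\begin{algorithm}[h]
\caption{Output Feedback LQR from Scalar Stage Costs}\label{al1}
\begin{algorithmic}
\State \textbf{Data collection:} Construct $U_0,Y_0,V_0,V_1$ as in \cite{Xie}, without reading the cost.
\State \textbf{Coordinates:} Compute $[A_v,B_v]=V_1\Psi_0^\dagger$ and $C_v=Y_0V_0^\dagger$. Let the rows of $\hat F$ be a basis for the span of the rows of $C_vA_v^t$, $0\leq t<n$. Put $\hat x_t=\hat Fv_t$, $\hat A=\hat FA_v\hat F^\dagger$ and $\hat B=\hat FB_v$.
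\State \textbf{Readings:} Execute an informative design for $(\hat A,\hat B)$. Reach the start of each run by steering without reading the cost.
\State \textbf{Weight:} Find any $\hat Q\in\mathbb S^n_{++}$ with $\hat x_t^\top\hat Q\hat x_t=c_t$ at all readings.
\State \Return $\hat K\hat F$, where $\hat K$ is the LQR gain for $(\hat A,\hat B,\hat Q,R)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:free}
The following assertions hold.
\begin{itemize}
\item[\textup{(a)}] Algorithm \ref{al1} returns the optimal output feedback gain $K(Q_x)F$. Hence $T^*(r)$ readings, with at most $r$ prepared runs, suffice for an unknown plant of known order with unmeasurable state.
\item[\textup{(b)}] One uninterrupted experiment of length $n(n+1)/2+O(mn)$ suffices. Conversely, from any fixed initial state, an uninterrupted experiment with fewer than $n(n+1)/2-k_1+1$ time instants fails in the sense of Theorem \ref{th:adaptive}.
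\end{itemize}
\end{theorem}

\begin{proof}
We have $C_v=CF$ and $C_vA_v^t=CA^tF$. By observability, $\hat F=WF$ for a nonsingular $W$. Thus $(\hat A,\hat B)$ is the plant in the coordinates $\hat x=Wx$. The true weight in these coordinates is a feasible $\hat Q$, and informativity shows that every feasible $\hat Q$ has the same gain. This proves (a).

For (b), steer the state to zero in $n$ steps after the data collection, and use the run of Theorem \ref{th:exact}(a). Conversely, an uninterrupted experiment is a single run, and omitting readings only removes information. Theorem \ref{th:adaptive} applies because $T^*(1)\geq\Lambda_1=n(n+1)/2-k_1+1$.
\end{proof}

\subsection{Further Discussions}\label{sec5_2}
(i) A few cross terms in \eqref{bellman} do not restore the linear count. Suppose that, on one run from rest of length $L$, the values $x_t^\top Q_xx_{t'}$ are supplied for $|t-t'|<b$. Let $\mathcal N$ consist of the symmetric bilinear forms that vanish on these pairs. If the data determine the gain, the proof of Theorem \ref{th:lower} shows that $f$ and $\sigma f$, regarded as bilinear forms, are equal and constant along each sequence $(x_t,x_{t+e})$ with $0\leq e<b$. The constant is zero because $x_1\in\im B$. Thus \eqref{growth} holds with $r=0$, and $\mathcal N=\{0\}$. It follows that $bL\geq n(n+1)/2$. A run from rest of length $O(mn)$ therefore needs $b=\Omega(n/m)$.

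(ii) The same trade-off occurs for the output cost $y^\top Qy$ of \cite{Xie} with $p<n$ and an unknown $Q\in\mathbb S^p_{++}$, for suitable output matrices. Choose $1\leq p_i\leq k_i$, and let $y$ consist of the coordinates $x(i,a)$ with $a\leq p_i$. An eigenvector of $A$ satisfies $\lambda x(i,a+1)=x(i,a)$ with $\lambda\neq0$, so $(A,C)$ is observable. By Lemma \ref{le:equiv}, two output weights have the same gain exactly when their diagonal sums agree. The outputs themselves obey \eqref{shift} with indices $p_i$. Sections \ref{sec3} and \ref{sec4} therefore apply with $p=\sum_ip_i$ in place of $n$. No such claim is made for an arbitrary $C$ with $p<n$.

(iii) The lower bounds concern the exact gain, which is what the iterations of \cite{Xie} converge to on a fixed noise-free data set. They give no bound on the data needed for a prescribed nonzero error. The designs are not optimized for noise, and the constant $C_\varepsilon$ is large.

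%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Illustrative Examples}\label{sec6}
Both examples apply to every plant of the stated dimensions that satisfies Assumption \ref{as1}.

\begin{example}[Third-Order Plants]
Let $n=3$ and $m=1$. From rest, six readings are necessary. Consider instead the single prepared run
\[
(1,1,1),\quad(-1,1,1),\quad(1,-1,1),\quad(1,1,-1).
\]
With $Q_x=[q_{ab}]$, its readings give the three diagonal sums:
\[
q_{11}+q_{22}+q_{33}=\frac{c_1+c_2+c_3+c_4}4,\qquad
2(q_{12}+q_{23})=\frac{c_1-c_3}2,\qquad
2q_{13}=\frac{c_1-c_2+c_3-c_4}4 .
\]
The gain is determined, although the individual entries $q_{aa}$ are not. Together with Theorem \ref{th:exact}(b), this shows that $T^*(r)=4$ for all $r\geq1$.
\end{example}

\begin{example}[High-Order Plants]
Let $n=100$ and $m=1$. With known weights, the excitation condition of \cite{Xie} can be met by $401$ input samples. With scalar stage costs and an unknown state weight,
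\[
T^*(0)=5050,\quad T^*(1)\geq4951,\quad T^*(50)\geq1325,\quad198\leq T^*(100)\leq300,\quad T^*(198)=198 .
\]
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec7}
For plants satisfying Assumption \ref{as1}, the number of noise-free stage costs that determine the exact LQR gain is governed by the controllability indices and the number of prepared runs. From rest, the gain requires as many readings as the entire state weight. With about $mn$ prepared runs, the $O(mn)$ count known for given weights is recovered. Between these extremes, Theorem \ref{th:main} gives the order of the minimum in all cases, and its leading constant whenever the minimum is much larger than $mn$. The exact value of $T^*(r)$ in general, and the corresponding trade-off for approximate gains or noisy readings, remain open.

\end{document}
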